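# THE WORST-CASE RATE OF STATIONARY POINTS IN SUM SECRECY RATE MAXIMIZATION FOR FULL-DUPLEX TWO-WAY RELAY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the sum secrecy rate maximization (SSRM) problem of Li and Han, in which a full-duplex two-way relay amplifies and forwards two messages and adds artificial noise (AN). There is one single-antenna eavesdropper and no direct link. Difference-of-concave (DC) methods find a stationary point of the semidefinite relaxation of this problem. We determine what rate stationarity guarantees.

For linearly independent uplinks, every stationary point achieves an explicit log-determinant rate less at most $\log12+5\log(1+\kappa)$ nats, where $\kappa$ is a downlink-to-uplink SNR ratio. For $\kappa\le1$ this is best possible up to an absolute constant. We construct matching local maxima, arbitrarily far below the optimum, inside regions that no exact or inexact DC iteration can leave.

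Suppose that the relay has $N$ transmit antennas and $m$ receive dimensions after zero forcing, and that all SNRs grow together. Then stationarity guarantees $\min\{N-1,m,2\}$ secure degrees of freedom for almost every channel, and no more on an open set of channels. The optimum almost always has two as soon as $N\ge2$.

**Index Terms—** physical-layer security, two-way relay, stationary points, DC program, degrees of freedom

## 1. INTRODUCTION

Transmit designs for physical-layer security often combine beamforming with AN [3], and the resulting problems are usually nonconvex. For the full-duplex two-way relay, Li and Han [1] combined semidefinite relaxation (SDR) with exact and inexact DC iterations. Li, Ma and Han [2] developed the approach for rank-two beamforming and direct links to the eavesdropper. Both works guarantee a stationary point, and neither bounds its rate.

Neighboring problems behave in different ways. For the one-way MIMO wiretap channel, Mukherjee et al. [6] showed that local methods reach the global optimum. For discrete wiretap channels, Salek and Hayashi [7] observed several attracting values. For two-way relaying without secrecy, a DC method was given in [4] and a global search in [5]. Bounds valid at all local maxima are known for other problems, such as rank-constrained semidefinite programs [8]. We know of no such bound for secure two-way relaying.

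In this work, we ask how far the stationarity guarantee of [1] can be upgraded to a rate guarantee. The results are the following.

1. With linearly independent uplinks, every stationary point of the SDR attains a log-determinant rate, up to a term that depends only on $\kappa$ (Theorem 1). If the three downlinks are also independent, this bounds the gap to the global optimum (Proposition 1).
2. For $\kappa\le1$, the bound is tight up to an absolute constant. This holds for any prescribed projections of the users' channels onto the eavesdropper's null space, provided that they have at least unit SNR (Theorem 2). No other concave surrogate escapes the examples.
3. When all SNRs grow together, the number of secure degrees of freedom (DoF) that stationarity guarantees for almost every channel is exactly $\min\{N-1,m,2\}$ (Theorem 3).

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. Alice and Bob communicate through a relay with $N$ transmit antennas, $M>N$ receive antennas and power budget $P>0$. Eve has one antenna and hears only the relay. Zero forcing of the loop channel $H_{RR}$ leaves $m=M-\operatorname{rank}(H_{RR})\ge1$ receive dimensions.

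Let $a,b\in\mathbb C^m$ be the uplinks of Alice and Bob in these dimensions, scaled to unit symbol power and unit relay noise. Let $h_A,h_B,h_E\in\mathbb C^N$ be the downlinks, scaled so that noise plus residual self-interference has unit power. All five vectors are nonzero. Whenever we vary the uplink SNR we hold the downlinks fixed. That is, the residual self-interference power at the terminals stays constant.

The SDR replaces the relay matrix $W\in\mathbb C^{N\times m}$ by $\mathcal W=\sum_j\operatorname{vec}(W_j)\operatorname{vec}(W_j)^H$. With AN covariance $Q$, put
$$\Sigma=Q+\sum_jW_jW_j^H,\quad T_a=\sum_jW_jaa^HW_j^H,\quad T_b=\sum_jW_jbb^HW_j^H,$$
and $X=\Sigma+T_a+T_b$. These matrices are linear in $x=(\mathcal W,Q)$. The noise powers and the signal-plus-noise powers are
$$n_i=1+h_i^H\Sigma h_i\quad(i=A,B,E),$$
$$y_A=n_A+h_A^HT_bh_A,\quad y_B=n_B+h_B^HT_ah_B,\quad y_E=1+h_E^HXh_E.$$
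The SINRs are $\gamma_i=y_i/n_i-1$. Up to an invertible linear change of variables, the relaxed SSRM problem [1, (4)] is
$$\max_{\mathcal W\succeq0,\;Q\succeq0}\ \phi=\log\Phi,\qquad \Phi=\frac{y_A\,y_B\,n_E}{n_A\,n_B\,y_E},\qquad\text{s.t. }\operatorname{Tr}X\le P.\tag{1}$$
The unrelaxed problem adds $\operatorname{rank}\mathcal W\le1$. Logarithms are natural. Let $\phi^\star$ be the optimum of (1), and let $\phi^-$ be the least value at a stationary point.

**Claim 1** *Let $d_i=1/n_i-1/y_i=\gamma_i/y_i\in[0,1)$, and for a real $\mu$ define*
$$\Lambda=\mu I+d_Ah_Ah_A^H+d_Bh_Bh_B^H-d_Eh_Eh_E^H,$$
$$\begin{aligned}Z(W)={}&\operatorname{Tr}(W^H\Lambda W)+\mu\big(\|Wa\|^2+\|Wb\|^2\big)\\&+\frac{|h_E^HWa|^2+|h_E^HWb|^2}{y_E}-\frac{|h_A^HWb|^2}{y_A}-\frac{|h_B^HWa|^2}{y_B}.\end{aligned}$$
*A feasible point is stationary if and only if, for some $\mu\ge0$ with $\mu(P-\operatorname{Tr}X)=0$,*
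$$\Lambda\succeq0,\quad\Lambda Q=0,\quad Z(W)\ge0\ \ \forall W,\quad Z(W_j)=0\ \ \forall j.\tag{2}$$
*In that case, with $\rho=\max\{\|h_A\|^2,\|h_B\|^2\}$,*
$$\mu P=d_A+d_B-d_E,\qquad \Lambda\preceq(d_A+d_B)(P^{-1}+\rho)I.\tag{3}$$

*Proof.* Conditions (2) are the Karush-Kuhn-Tucker (KKT) conditions, and the feasible set satisfies Slater's condition. Moreover,
$$0=\operatorname{Tr}(\Lambda Q)+\sum_jZ(W_j)=\mu\operatorname{Tr}X-\tfrac{d}{dt}\phi(tx)\big|_{t=1}.$$
The derivative equals $d_A+d_B-d_E$. This gives the identity in (3), and the inequality follows from it. ∎

A *minorization step* is a move between feasible points $x$ and $x'$ for which some concave $\psi\le\phi$ on the feasible set satisfies $\psi(x')\ge\psi(x)=\phi(x)$. The exact DC update and every update obeying the inexact rule [1, (9)] are minorization steps.

## 3. A RATE GUARANTEE FOR EVERY STATIONARY POINT

Let $H=[h_A,h_B]$ and define
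$$\Delta(P)=\frac{\det(P^{-1}I+HH^H+h_Eh_E^H)}{\det(P^{-1}I+h_Eh_E^H)}=\det\!\big(I_2+H^H(P^{-1}I+h_Eh_E^H)^{-1}H\big).$$
Thus $\log\Delta(P)$ is the mutual information between a Gaussian input of covariance $PI$ and the pooled outputs of Alice and Bob, given Eve's output. Let $e=h_E/\|h_E\|$, let $g_i$ be the projection of $h_i$ onto $e^\perp$, and let $G=[g_A,g_B]$. Since $(P^{-1}I+h_Eh_E^H)^{-1}\succeq P(I-ee^H)$,
$$\Delta(P)\ge\det(I_2+PG^HG).\tag{4}$$
For linearly independent $a,b$, let $\lambda$ be the least eigenvalue of $[a,b]^H[a,b]$, and put
$$\kappa=2(1+P\rho)/\lambda .$$

**Theorem 1** *Suppose that $a$ and $b$ are linearly independent. Then every stationary point of (1) satisfies*
$$\phi\ \ge\ \log\Delta(P)-\log12-5\log(1+\kappa).$$

The obstacle to such a bound is that AN might drown one of the users at a stationary point. The key to the proof is that AN lies in the kernel of $\Lambda$. It can therefore be added to any test direction without changing the quadratic form of $\Lambda$.

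The argument borrows three devices. The use of a KKT multiplier inside a determinant is in the spirit of channel enhancement [9]. The weights $d_A,d_B$ act as dual uplink powers [10]. The vector $z$ below is the usual rank-one extraction from a covariance matrix, as in [11].

**Claim 2** *At a point as in Theorem 1, let $\nu=\mu+\kappa/P$ and*
$$V=\nu I+h_Eh_E^H/y_E,\qquad K=\Lambda+(\nu-\mu)I+h_Eh_E^H.\tag{5}$$
*Then $h_ih_i^H\preceq y_iV$ and $h_ih_i^H\preceq(1+\kappa)K$ for $i=A,B$.*

*Proof.* By symmetry, take $i=A$. Choose $r\in\mathbb C^m$ with $r^Ha=0$, $r^Hb=1$ and $\|r\|^2\le1/\lambda$. For every $w$, the condition $Z(wr^H)\ge0$ gives
$$\frac{|h_A^Hw|^2}{y_A}\le\frac{w^H\Lambda w}{\lambda}+\mu\|w\|^2+\frac{|h_E^Hw|^2}{y_E}.$$
By (3), $\Lambda/\lambda\preceq(\kappa/P)I$, which proves the first assertion. Now add $d_A|h_A^Hw|^2$ to both sides and $d_B|h_B^Hw|^2$ to the right side. This yields
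$$\frac{|h_A^Hw|^2}{n_A}\le\Big(1+\frac1\lambda\Big)w^H\Lambda w+\frac{|h_E^Hw|^2}{n_E}.\tag{6}$$

Let $\Pi$ project onto $\{a,b\}^\perp$, and put $\Sigma_0=Q+\sum_jW_j\Pi W_j^H\preceq\Sigma$. We have
$$0=Z(W_j)=Z\big(W_j(I-\Pi)\big)+\operatorname{Tr}(\Lambda W_j\Pi W_j^H),$$
and both terms on the right are nonnegative. Hence $\Lambda\Sigma_0=0$. Also $I-\Pi\preceq(aa^H+bb^H)/\lambda$, so $\operatorname{Tr}(\Sigma-\Sigma_0)\le P/\lambda$.

Set $z=\Sigma_0h_A$ and $q=h_A^Hz$. Then
$$\Lambda z=0,\qquad1\le n_A-q\le1+\kappa,\qquad|h_E^Hz|^2\le q(n_E-1).$$
Given any $u$, apply (6) to $w=u+\xi z$ with $\xi=h_A^Hu/(n_A-q)$. We have $h_A^Hw=\xi n_A$ and $w^H\Lambda w=u^H\Lambda u$. By the Cauchy–Schwarz inequality,
$$|h_E^Hw|^2\le\big(|h_E^Hu|+|\xi|\sqrt q\sqrt{n_E-1}\big)^2\le n_E\big(|h_E^Hu|^2+|\xi|^2q\big).$$
Therefore
$$\frac{|h_A^Hu|^2}{n_A-q}=|\xi|^2(n_A-q)\le\Big(1+\frac1\lambda\Big)u^H\Lambda u+|h_E^Hu|^2\le u^HKu.\qquad∎$$

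The next claim does not need independent uplinks.

**Claim 3** *At a stationary point, take any $\nu>\mu$ and define $V,K$ by (5). Suppose that $\theta h_ih_i^H\preceq y_iV$ for $i=A,B$, where $0<\theta\le1$. Then*
$$\Phi\ge\frac{\theta^2\det K}{(1+\nu P)\det(\nu I+h_Eh_E^H)}.$$

*Proof.* For $S\succ0$ and $t_j\ge0$, Hadamard's inequality gives
$$\det\Big(S+\sum_jt_jw_jw_j^H\Big)\le\det S\,\prod_j(1+t_jw_j^HS^{-1}w_j).\tag{7}$$
Consider
$$K_0=V+d_Ah_Ah_A^H+d_Bh_Bh_B^H=\Lambda+(\nu-\mu)I+h_Eh_E^H/n_E.$$
Since $d_ih_i^HV^{-1}h_i\le\gamma_i/\theta$, (7) gives
$$\theta^2\det K_0\le(1+\gamma_A)(1+\gamma_B)\det V.$$
The function $t\mapsto\det(\Lambda+(\nu-\mu)I+th_Eh_E^H)$ is affine and is positive at $t=0$. Hence $\det K\le n_E\det K_0$. Finally, $y_E\le1+P\|h_E\|^2$ implies
$$y_E\det V=\nu^{N-1}(\nu y_E+\|h_E\|^2)\le(1+\nu P)\det(\nu I+h_Eh_E^H).$$
Insert these three bounds into $\Phi=(1+\gamma_A)(1+\gamma_B)n_E/y_E$. ∎

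*Proof of Theorem 1.* Take $\nu$ as in Claim 2, and write
$$\nu I+HH^H+h_Eh_E^H=K+\sum_{i=A,B}(1-d_i)h_ih_i^H+d_Eh_Eh_E^H.$$
By Claim 2, (7) and $h_Eh_E^H\preceq K$, the determinant of this matrix is at most
$$(1+\kappa)^2(2-d_A)(2-d_B)(1+d_E)\det K.$$
The second formula for $\Delta$ shows that $\Delta(P)\le\max\{1,\nu P\}^2\Delta(1/\nu)$.

Put $s=d_A+d_B$ and $t=\mu P$. By (3), $0\le t\le s\le2$, $d_E=s-t$ and $\nu P=t+\kappa$. Claim 3 with $\theta=1$ now gives
$$\frac{\Delta(P)}{(1+\kappa)^5\,\Phi}\le(2-s/2)^2(1+s-t)(1+t)\max\{1,t\}^2.$$
If $t\le1$, the right side is at most $[(2-s/2)(1+s/2)]^2\le81/16$. On $1\le t\le s$ it increases in $t$, because $2/t\ge1\ge1/(1+s-t)$. It is then at most $[s(2-s/2)]^2(1+s)\le12$. ∎

**Remark 1** The guaranteed rate is realized by an ordinary relay matrix. Fix the three SINRs, which imposes three real linear equations, and take an extreme point among the minimizers of $\operatorname{Tr}X$. The standard dimension count [12] gives $\operatorname{rank}^2\mathcal W+\operatorname{rank}^2Q\le3$, so $\operatorname{rank}\mathcal W\le1$.

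**Proposition 1** *Suppose that $a,b$ are linearly independent, and so are $h_A,h_B,h_E$. Let $\Gamma$ be the Gram matrix of the three vectors $h_i/\|h_i\|$. Then*
$$\phi^\star-\phi^-\le\log(12/\det\Gamma)+5\log(1+\kappa).\tag{8}$$
*If $a=\sqrt p\,a_0$ and $b=\sqrt p\,b_0$, then $\phi^\star-\phi^-\le c\min\{1,p/P\}$ for all $p\ge1$ and $P>0$. Here $c$ depends only on $a_0$, $b_0$ and the downlinks.*

*Proof.* Every principal minor of $\Gamma$ is at least $\det\Gamma$. Expanding $\det(I+P\sum_ih_ih_i^H)$ in principal minors therefore gives
$$\Delta(P)\ge\det\Gamma\cdot(1+P\|h_A\|^2)(1+P\|h_B\|^2).$$
Since $\gamma_i\le P\|h_i\|^2$ at every feasible point, Theorem 1 yields (8). If $P/p$ is bounded, so is $\kappa$. It remains to treat large $P/p$.

Consider a stationary point. Let $u_A,u_B,u_E$ be the basis dual to the downlinks in their span. Put $\sigma=\max_i\|u_i\|^2$ and $k=1+\|a\|^2+\|b\|^2$. The conditions $u_E^H\Lambda u_E\ge0$ and $Z(u_Ab^H/\|b\|)\ge0$ give
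$$\gamma_E\le\sigma\mu y_E,\qquad\|b\|^2-\gamma_A\le k\sigma\mu y_A.\tag{9}$$
From $T_b\preceq\|b\|^2\Sigma$ we get $\|b\|^2-\gamma_A\ge\|b\|^2/n_A\ge\gamma_Ad_A=d_A^2y_A$. Thus $d_A^2\le k\sigma\mu$, and likewise for Bob.

By (3), $\mu\le4k\sigma/P^2$, so $\mu y_i=O(p/P)$. Then (9) gives $\gamma_E=O(p/P)$ and $\gamma_A\ge\|b\|^2(1-O(p/P))$, and similarly for Bob. Since $\phi^\star\le\log[(1+\|a\|^2)(1+\|b\|^2)]$, the gap is $O(p/P)$. ∎

## 4. THE LIMITS OF THE DC APPROACH TO THE SSRM PROBLEM

Each user knows its own message, so one beam can serve both users. A good design thus earns the product of the diagonal entries of $I_2+PG^HG$, whereas (4) involves only the determinant. The ratio is the network-coding gain of two-way relaying. *Does stationarity guarantee any part of this gain?* Up to a constant, it does not.

**Theorem 2** *Let $N,m\ge2$. Fix a unit vector $e$ and any $g_A,g_B\perp e$ with $P\|g_i\|^2\ge1$. There are downlinks with $h_E$ along $e$ and with these projections such that, for every uplink pair with $\kappa\le1$, the feasible set has a relatively open subset $\mathcal T$ with the following properties.*

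1. *$\mathcal T$ contains a local maximum of (1) and a local maximum of the unrelaxed problem.*
2. *No minorization step leaves $\mathcal T$.*
3. *On $\mathcal T$ we have $\phi\le\log\det(I_2+PG^HG)+15\le\log\Delta(P)+15$.*

*In contrast, a rank-one point achieves*
$$\phi\ge\log(1+P\|g_A\|^2/4)+\log(1+P\|g_B\|^2/4).\tag{10}$$

For parallel $g_A,g_B$, the loss is $\log P-O(1)$. The idea is to place Eve between the users. Steering a beam away from her then hurts both users before it helps secrecy, and AN is of limited use.

**Proposition 2** *Let $\delta=1/150$. Suppose that $h_i=c_i(e+v_i)$ with $v_i\perp e$ for $i=A,B$, and that*
$$0<\|v_i\|\le\delta,\quad\operatorname{Re}v_A^Hv_B\le0,\quad|c_i|\ge\|h_E\|,\quad\delta^2P\|h_E\|^2\ge1,\quad\kappa\le1.\tag{11}$$
*Let $v$ be the point of least norm on the complex line through $v_A$ and $v_B$. Put $L=|c_Ac_B|^2(\|h_E\|^{-2}+P\|v\|^2)$ and $\tau=e^HXe$. Then*
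$$\mathcal T=\{x\text{ feasible}:\ \tau>\delta^2P,\ \ \Phi>75\delta^2PL\}$$
*has properties 1 and 2 of Theorem 2, and $\Phi\le75PL$ on $\mathcal T$.*

*Proof.* We first show that every feasible point obeys
$$\tau\ge\delta^2P\quad\Longrightarrow\quad\Phi\le75L\tau.\tag{12}$$
Write $v=\omega v_A+(1-\omega)v_B$, where $\omega=(v_B-v_A)^Hv_B/\|v_A-v_B\|^2$. By (11), $\|v_A-v_B\|\ge\|v_i\|$, so $|\omega|\le1$ and, symmetrically, $|1-\omega|\le1$. From $e=\omega h_A/c_A+(1-\omega)h_B/c_B-v$ we obtain
$$n_E\le1+3\big(n_A-1+n_B-1+P\|h_E\|^2\|v\|^2\big)\le3n_An_B\big(1+P\|h_E\|^2\|v\|^2\big).$$
If $\tau\ge\delta^2P$, then for $i=A,B$,
$$y_i\le1+|c_i|^2(\sqrt\tau+\delta\sqrt P)^2\le5|c_i|^2\tau.$$
Together with $y_E\ge\|h_E\|^2\tau$, this proves (12). Since $\tau\le P$, we have $\Phi\le75PL$ on $\mathcal T$.

Next, consider a minorization step from $x\in\mathcal T$ to $x'$. Concavity gives $\phi\ge\psi\ge\phi(x)$ on the segment $[x,x']$. By (12), this segment cannot meet the hyperplane $\tau=\delta^2P$. Hence $x'\in\mathcal T$.

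We now exhibit a rank-one point of $\mathcal T$. Choose $u$ with $u^Ha=u^Hb=1$ and $\|u\|^2\le2/\lambda\le1/(1+P\rho)$. Let
$$W=\sqrt{P/6}\,eu^H,\qquad z=\|v\|^2e-v,\qquad Q=\frac P2\frac{zz^H}{\|z\|^2},$$
with $Q=0$ if $v=0$. This point is feasible and has $\tau\ge P/3$.

Since $v_i^Hv=\|v\|^2$, the AN reaches neither user. Thus $n_i\le7/6$ and $\gamma_i\ge P|c_i|^2/7$ for $i=A,B$. Since $|e^Hz|^2/\|z\|^2=\|v\|^2/(1+\|v\|^2)$ when $v\ne0$, we have $n_E\ge1+P\|h_E\|^2\|v\|^2/3$. Also $y_E\le2P\|h_E\|^2$. Therefore
$$\Phi\ge PL/294>75\delta^2PL.$$

Finally, maximize $\phi$ over the compact set of feasible points with $\tau\ge\delta^2P$. By (12) and the point just constructed, a maximizer lies in $\mathcal T$, so it is a local maximum of (1). The same argument applies under the constraint $\operatorname{rank}\mathcal W\le1$. ∎

*Proof of Theorem 2.* Take $|c_i|=\|g_i\|/\delta$ and $v_i=g_i/c_i$, with phases chosen so that $\operatorname{Re}v_A^Hv_B\le0$. Take $\|h_E\|=\min_i|c_i|$. Then (11) holds. We have
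$$|c_Ac_B|^2\|v\|^2\|v_A-v_B\|^2=\det(G^HG),\qquad\|v_A-v_B\|^2\ge2\delta^2.$$
Consequently,
$$PL\le\delta^{-2}\big(P\max_i\|g_i\|^2+P^2\det(G^HG)\big)\le\delta^{-2}\det(I_2+PG^HG).$$
Since $\log(75/\delta^2)<15$, properties 1–3 follow from Proposition 2 and (4).

For (10), take $Q=0$ and the least-norm $W$ with $Wb=\sqrt{P/3}\,g_A/\|g_A\|$ and $Wa=\sqrt{P/3}\,g_B/\|g_B\|$. Then $\|W\|_F^2\le2P/(3\lambda)$. Hence the point is feasible, $n_A,n_B\le4/3$ and $\gamma_E=0$. ∎

**Remark 2** The trap contains natural starting points. For $N=2$ we have $v=0$. If a feasible point has $\gamma_i\ge0.06P\|h_i\|^2$ for both users, then $\Phi\ge81\delta^2PL/(1+\delta^2)$ and $\sqrt\tau\ge(3\sqrt\delta-\delta)\sqrt P$. Every such point therefore lies in $\mathcal T$.

**Remark 3** The effect does not require very small angles. Let $h_E=(1,0)^T$, $h_{A,B}=(1,\pm1/6)^T$ and $\kappa\le1$. Then $n_E\le n_An_B$ and $y_A+y_B\le2(y_E+P/36)$, so $\Phi\le(y_E+P/36)^2/y_E$. In particular, $\Phi\le P/9$ where $y_E=P/36$. The full-power beam $W\propto eu^H$ has $\gamma_A,\gamma_B\ge P/3$ and $\Phi>P/9$. All minorization sequences started there satisfy $\phi\le\log(4+4P)$, whereas $\phi^\star\ge2\log(1+P/144)$.

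**Remark 4** Theorem 1 depends on AN being a variable. Let $m=2$ and impose $Q=0$. Under (11), $n_E\le1+P\rho/\lambda\le3/2$, so the proof of Proposition 2 goes through with $L=|c_Ac_B|^2/\|h_E\|^2$. This gives local maxima with $\Phi=O(P)$ even when $N\ge3$ and $\Delta(P)$ grows like $P^2$.

### 4.1. The Exact Number of Guaranteed Degrees of Freedom

Fix a channel $(a_0,b_0,h_A,h_B,h_E)$, set $a=\sqrt P\,a_0$ and $b=\sqrt P\,b_0$, and let $P\to\infty$. The $O(1)$ terms below may depend on the channel.

**Theorem 3** *Let $N,m\ge1$ and $D=\min\{N-1,m,2\}$.*

1. *For almost every channel, $\phi^-\ge D\log P-O(1)$.*
2. *On a nonempty open set of channels, $\phi^-\le D\log P+O(1)$.*
3. *If $N\ge2$, then $\phi^\star=2\log P+O(1)$ for almost every channel.*

The case $m=1$ needs a second construction. Claim 2 does not apply there, and AN can indeed drown a user.

**Proposition 3** *Let $m=1$ and $N\ge2$. On a nonempty open set of channels and for all large $P$, problem (1) has a rank-one stationary point with $\phi=\log P+O(1)$.*

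*Proof.* Put $\epsilon=P^{-1/2}$, $\eta=1/(|a_0|^2+|b_0|^2)$ and $f=\eta|b_0|^2$. Consider the full-power points
$$W=\sqrt{\eta/\chi}\,u,\qquad Q=(P/\chi)zz^H,\qquad\chi=(1+\eta\epsilon^2)\|u\|^2+\|z\|^2.$$
Normalize them by $h_B^Hu=1$ and $z_2=\sqrt q>0$, and write $h_B^Hz=\epsilon\zeta$. For $h_B$ near the first unit vector, we use $q$, $u_2$ and $\xi=(\zeta,u_3,\dots,u_N,z_3,\dots,z_N)$ as coordinates. We have
$$\chi n_B=\chi+\eta+|\zeta|^2,\qquad\chi n_i/P=|h_i^Hz|^2+\epsilon^2(\chi+\eta|h_i^Hu|^2)\quad(i=A,E).$$
The quantities $\chi(y_i-n_i)/P$ equal $f|h_A^Hu|^2$, $1-f$ and $|h_E^Hu|^2$ for $i=A,B,E$, respectively. Hence $F=\phi-\log P$ extends smoothly, in coordinates and parameters jointly, to a neighborhood of the base parameters
$$\epsilon=\eta=0,\quad f=\tfrac12,\quad h_B=(1,0)^T,\quad h_A=(\beta/2,1)^T,\quad h_E=(\beta,1)^T.$$
Here $\beta=3/\sqrt2$, and the vectors are padded with zeros. At these parameters,
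$$F=\log\frac{q+\frac12|\beta/2+u_2|^2}{2\,(q+|\beta+u_2|^2)\,(1+q+|u_2|^2+\|\xi\|^2)}.$$

At $(q,u_2,\xi)=(3/4,0,0)$, the three nonconstant factors equal $21/16$, $21/4$ and $7/4$, and the gradient vanishes. The Hessian is block diagonal, with blocks
$$-\frac{16}{147}\begin{pmatrix}2&2\beta\\2\beta&7\end{pmatrix},\qquad-\frac{16}{21},\qquad-\frac87I$$
in $(q,\operatorname{Re}u_2)$, $\operatorname{Im}u_2$ and $\xi$. It is nonsingular because $14-4\beta^2=-4$. By the implicit function theorem, the critical point persists and varies continuously for all nearby parameters.

Let $\epsilon,\eta>0$. Locally, our coordinates describe all full-power pairs $(W,Q)$ with $\operatorname{rank}Q=1$, up to the phase of $W$. So there is a real Lagrange multiplier $\mu$ with $\Lambda z=0$ and $\mathbf Zu=0$, where $\mathbf Z$ is the Hermitian matrix of the form $Z$. As in Claim 1, $\mu P=d_A+d_B-d_E$.

It remains to check the signs in (2). As the parameters approach the base, $d_A,d_E\to0$ and $d_B\to1$. Thus $\mu P\to1$, so $\mu>0$. The matrix $\Lambda$ is then a positive definite matrix minus a rank-one matrix, and has at least $N-1$ positive eigenvalues. Since it has a null vector, $\Lambda\succeq0$. Also,
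$$\eta\mathbf Z\to I+\tfrac13h_Eh_E^H-\tfrac23h_Ah_A^H-\tfrac74h_Bh_B^H=\operatorname{Diag}(0,\tfrac23,1,\dots,1).$$
So $\mathbf Z$ too has $N-1$ positive eigenvalues and a null vector, and $\mathbf Z\succeq0$. The point is therefore stationary for all parameters near the base with $\epsilon,\eta>0$, and $F$ is bounded there. ∎

*Proof of Theorem 3.* For part 3, we always have $\phi\le2\log(1+P\rho)$. Conversely, for almost every channel we can choose $w\perp h_E$ and $u$ so that $h_A^Hw$, $h_B^Hw$, $u^Ha_0$ and $u^Hb_0$ are nonzero. A small fixed multiple of $wu^H$, with $Q=0$, is feasible for $P\ge1$ and gives $2\log P-O(1)$.

For part 1 with $m\ge2$, $\kappa$ is bounded and $G$ has rank $\min\{N-1,2\}$ for almost every channel. Theorem 1 and (4) apply.

For part 1 with $m=1$, let $\ell=|a|^2+|b|^2$ and $\theta=\min\{|a|^2,|b|^2\}/\ell$. Fix a constant $c$ with $c\ge1+(1+P\rho)/\ell$ for all $P\ge1$. Dividing $Z\ge0$ by $\ell$ and using (3) gives
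$$\frac{\theta h_ih_i^H}{y_i}\preceq\frac{c(d_A+d_B)}PI+\frac{h_Eh_E^H}{y_E},\qquad i=A,B.\tag{13}$$
So Claim 3 applies with $\nu=2c/P$. By (7), for $i=A,B$,
$$2\det K\ge\det(K+d_Eh_Eh_E^H)\ge\det(\nu I+h_Eh_E^H)\big(1+d_i\|g_i\|^2/\nu\big).$$
This gives $\phi\ge-O(1)$, which settles $N=1$. If $N\ge2$, then $g_A,g_B\neq0$ for almost every channel. Evaluating (13) on $g_A$, with $y_A\le1+P\rho$, bounds $d_A+d_B$ away from zero. Hence $\phi\ge\log P-O(1)$.

For part 2, there are four cases.

- If $N=1$, then $x=0$ satisfies (2) with $\mu=0$ whenever $|h_E|>\max\{|h_A|,|h_B|\}$.
- If $N\ge2$ and $m=1$, use Proposition 3.
- If $N=2$ and $m\ge2$, impose the first three conditions in (11) strictly, and require $[a_0,b_0]^H[a_0,b_0]\succ2\rho I$. The other two conditions hold for large $P$. Since $v=0$, Proposition 2 gives a local maximum with $\Phi=O(P)$.
- Otherwise $D=2$, and the bound $\phi\le2\log(1+P\rho)$ suffices. ∎

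## 5. DISCUSSION AND CONCLUSIONS

With a full-rank loop channel, $m=M-N$. In the scaling of Theorem 3, the optimum has two DoF for almost every channel already at $(N,M)=(2,3)$. Stationarity guarantees two DoF for almost every channel exactly when $N\ge3$ and $M\ge N+2$. The experiments in [1] use $(N,M)=(3,6)$, where the hypotheses of Proposition 1 hold almost surely.

We have not determined the best absolute constants in Theorems 1 and 2. The points in Proposition 3 are saddles, so we leave open whether local maxima can also lose a DoF on an open set of channels when $m=1$ and $N\ge3$.

In summary, for $\kappa\le1$ the rate that stationarity guarantees is $\log\Delta(P)$, up to an absolute constant. The network-coding gain above this rate can be lost, and a different concave surrogate or more accurate inner iterations cannot prevent the loss.
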